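# THE EXACT VARIATION EXPONENT OF SLOWLY VARYING VISCOSITY ITERATIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimohammady and Dadashi proved the strong convergence of an iteration built from a contraction $f$, a nonexpansive mapping $S$ and a convergent sequence of nonexpansive mappings $T_n$. We determine how far, in a Hilbert space, convergence can be strengthened to finiteness of the $q$-variation. Let $f$ have constant $\alpha$, let $\lim T_n$ have a fixed point, and let the ratio of the weights of $S$ and $f$ tend to $\tau<\infty$. Assume that the control conditions hold with a power rate; this allows the weights $n^{-b}$ with $0<b<1$, but not $1/n$. Then the iterates have finite $q$-variation for
$$q=\frac{\pi}{\arccos\frac{\alpha+\tau}{1+\tau}},$$
and affine examples in $\ell_2$ rule out every smaller exponent. Without the rate, no finite exponent is valid, even on an interval. The underlying inequality also gives the optimal quasi-orthogonality exponent for Galerkin approximations of strongly monotone Lipschitz operators.

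*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 26A45.

*Key words and phrases.* Viscosity approximation, composite iterative schemes, $q$-variation, lower bounds, quasi-orthogonality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $0\le\alpha<1$. We write $F(T)$ for the fixed point set of $T:C\to C$. Halpern [1] approximated fixed points of a nonexpansive mapping by
$$x_{n+1}=\beta_nu+(1-\beta_n)Tx_n .\tag{1}$$
Moudafi [2] replaced the anchor $u$ by a contraction $f:C\to C$:
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Tx_n .\tag{2}$$
Maingé and Moudafi [3] inserted a second nonexpansive mapping $S$. Alimohammady and Dadashi [4] extended that scheme to a countable family $\{T_n\}$ of nonexpansive mappings:
$$\begin{cases}x_1\in C,\\ y_n=\alpha_nSx_n+(1-\alpha_n)T_nx_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n,\quad n\ge1,\end{cases}\tag{3}$$
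where $\alpha_n,\beta_n\in[0,1]$. Their control conditions are

- (C1) $\alpha_n/\beta_n\to0$;
- (C2) $\beta_n\to0$ and $\sum\beta_n=\infty$;
- (C3) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.

Following [5], they also require $\sum_n\sup_{x\in B}\|T_{n+1}x-T_nx\|<\infty$ for bounded $B\subset C$, and $F(T)=\bigcap F(T_n)\ne\emptyset$ for $T=\lim T_n$. They then obtain strong convergence in a class of Banach spaces that contains all Hilbert spaces [4, Theorem 3]. When $\alpha_n/\beta_n$ has a positive finite limit, $S$ influences the limit point; see [6] for the Euclidean case with $T_n=T$.

On the other hand, a convergent sequence can oscillate for a long time, and its $q$-variation measures this. Finite $q$-variation implies convergence and allows only $O(\varepsilon^{-q})$ jumps of size $\varepsilon$. Ergodic averages of linear contractions in Hilbert space have finite $2$-variation [7]; see [8] for Banach spaces. Halpern's argument gives the same exponent for the implicit version of (1), and Kohlenbach [9] derived a rate of metastability from it. Rates of metastability for viscosity and related methods are given in [10, 11], and for resolvents in Banach spaces in [12]. Such rates do not in general bound the number of jumps.

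The closest earlier estimate that we know comes from numerical analysis. For linear inf-sup stable problems on nested subspaces, Feischl [13] bounded the sum of the squares of $N$ successive Galerkin increments by $O(N^{1-\delta})$ for some $\delta>0$. This is akin to the Gurarii theorem on Schauder bases [14].

In this paper we find the exact exponent for (3). Put
$$\nu(\kappa)=\frac{\pi}{\arccos\kappa}\in[2,\infty),\qquad 0\le\kappa<1 .$$
We use the following quantitative control conditions, for some $\delta>0$ and $\tau\ge0$:

- (D1) $\beta_n>0$, $\beta_n\downarrow0$ and $\beta_n-\beta_{n+1}=O(\beta_n^{2+\delta})$;
- (D2) $\alpha_n=\tau\beta_n+\eta_n$, where $\eta_n\to0$ and $\sum_{k\ge n}|\eta_{k+1}-\eta_k|=O(\beta_n^{1+\delta})$;
- (D3) $\sum_{k\ge n}\sup_{x\in B}\|T_{k+1}x-T_kx\|=O(\beta_n^{1+\delta})$ for every bounded $B\subset C$.

They imply (C2) and (C3), and also (C1) when $\tau=0$.

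Theorem 4 states that, under (D1)–(D3) and $F(T)\neq\emptyset$, the iterates have finite $\nu\big(\frac{\alpha+\tau}{1+\tau}\big)$-variation, and that no smaller exponent is valid. Thus every positive contraction constant destroys the classical exponent $2$, and relaxing (C1) to a finite ratio raises the exponent by an exact amount. None of (D1)–(D3) can be weakened to $\delta=0$ (Examples 2 and 3). Our upper bounds are proved for Hilbert spaces only. The lower bounds limit any improvement of [4] in the classes of spaces considered there.

The proofs borrow two ideas from other subjects. The upper bound uses the coercivity of a one-sided fractional derivative, with constant $\cos\pi s$ (see [15]). The lower bound uses exponentials in a space with a power weight, as in Babenko's conditional basis [16]. Comparing the iterates with an implicit path goes back to [1].

## 2. Preliminaries

For $q\ge1$ and a family $z=(z_\lambda)$ in $H$ indexed by a subset of $\mathbb R$, let
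$$V_q(z)=\sup\Big\{\Big(\sum_{i=1}^N\|z_{\lambda_i}-z_{\lambda_{i-1}}\|^q\Big)^{1/q}:\ N\ge1,\ \lambda_0<\dots<\lambda_N\Big\}.$$
This quantity is nonincreasing in $q$ and satisfies the triangle inequality. It is subadditive when the index set is split into consecutive intervals sharing their endpoints. Moreover,
$$V_q(z)^q\le V_1(z)\,\big(2\sup_\lambda\|z_\lambda\|\big)^{q-1}.\tag{4}$$
We say that $z$ *makes $N$ jumps of size $\varepsilon$* if there are $\lambda_1<\mu_1\le\lambda_2<\dots\le\lambda_N<\mu_N$ with $\|z_{\mu_i}-z_{\lambda_i}\|\ge\varepsilon$ for all $i$. In that case $N\varepsilon^q\le V_q(z)^q$.

Let $0<s<1/2$ and let $X$ be a finite-dimensional Euclidean space. For $u\in L^2(\mathbb R;X)$, let $\hat u$ be its unitary Fourier transform, with kernel $e^{-it\xi}$. Put
$$\|u\|_s^2=\int|\xi|^{2s}\|\hat u(\xi)\|^2d\xi,\qquad (u,v)_s=\operatorname{Re}\int|\xi|^{2s}\langle\hat u(\xi),\hat v(\xi)\rangle\,d\xi .$$
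Let $\mathcal H$ be the Hilbert transform, and let
$$U=\cos(\pi s)I+\sin(\pi s)\mathcal H .$$
The Fourier multiplier of $U$ is $e^{-i\pi s\operatorname{sgn}\xi}$. The next lemma collects standard facts.

**Lemma 1.** *Let $c_s=\Gamma(1-2s)/(2s)$.*

(i) *For $u\in L^2(\mathbb R;X)$,*
$$\iint_{t<t'}\frac{\|u(t')-u(t)\|^2}{(t'-t)^{1+2s}}\,dt\,dt'=2c_s\cos(\pi s)\,\|u\|_s^2 .$$

(ii) *If $u,z$ are compactly supported step functions, then $\|Uz\|_s=\|z\|_s<\infty$, $(z,Uz)_s=\cos(\pi s)\|z\|_s^2$, and*
$$\int_0^\infty\Big(\int_{\mathbb R}\langle u(t),z(t)-z(t+h)\rangle\,dt\Big)\frac{dh}{h^{1+2s}}=c_s\,(u,Uz)_s .$$

(iii) *If such a function $z$ has jumps $d_j$ at the points $t_j$, then away from these points*
$$(Uz)'(t)=\frac{\sin\pi s}{\pi}\sum_j\frac{d_j}{t-t_j}.$$

*Proof.* We have
$$\int_0^\infty(1-e^{ih\xi})\,h^{-1-2s}dh=c_s|\xi|^{2s}e^{-i\pi s\operatorname{sgn}\xi}$$
and $|1-e^{ih\xi}|^2=2\operatorname{Re}(1-e^{ih\xi})$. Parts (i) and (ii) follow from the theorems of Plancherel and Fubini. In (ii) the integrals converge absolutely, because the transforms are $O((1+|\xi|)^{-1})$ and $2s<1$.

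Finally, $\mathcal H1_{[a,b)}(t)=\pi^{-1}\log|(t-a)/(t-b)|$. Hence $\mathcal Hz(t)=\pi^{-1}\sum_jd_j\log|t-t_j|$, which gives (iii). □

The following is a version of Chung's lemma [17].

**Lemma 2.** *Assume* (D1). *Let $c,\rho\in(0,1]$, and let $a_n\ge0$ satisfy $a_{n+1}\le(1-c\beta_n)a_n+M\beta_n^{1+\rho}$ for large $n$. Then $a_n=O(\beta_n^\rho)$.*

*Proof.* For large $n$ we have $(\beta_{n+1}/\beta_n)^\rho\ge\beta_{n+1}/\beta_n\ge1-c\beta_n/2$. For such $n$ and any $K\ge2M/c$, the bound $a_n\le K\beta_n^\rho$ implies
$$a_{n+1}\le K\beta_n^\rho(1-c\beta_n/2)\le K\beta_{n+1}^\rho .$$
Take $K$ large enough to start the induction. □

Let $T:C\to C$ be nonexpansive and let $g:C\to C$ be a $\kappa$-contraction. For $\lambda>0$, let $z_\lambda$ be the fixed point of the contraction $(g+\lambda T)/(1+\lambda)$. Equivalently,
$$g(z_\lambda)-z_\lambda=\lambda(I-T)z_\lambda .\tag{5}$$
We call $(z_\lambda)$ the *viscosity path* of $(T,g)$. It is the curve in [4, Lemma 3], with $t=1/(1+\lambda)$.

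**Lemma 3.** *Let $G=I-g$, $y\in F(T)$ and $0<\lambda<\mu$. Then*

(i) $\langle Gz_\lambda,z_\lambda-y\rangle\le0$, $\ \|z_\lambda-y\|\le\dfrac{\|Gy\|}{1-\kappa}$ *and* $\|Gz_\lambda\|\le\dfrac{2\|Gy\|}{1-\kappa}$;

(ii) $\langle Gz_\lambda,z_\mu-z_\lambda\rangle\ge0$;

(iii) $\|z_\mu-z_\lambda\|\le\dfrac{2\|Gy\|}{(1-\kappa)^2}\Big(1-\dfrac\lambda\mu\Big)$.

*Proof.* The mapping $I-T$ is monotone, and $G$ is $(1-\kappa)$-strongly monotone and $(1+\kappa)$-Lipschitz. Together with (5), these three facts give the three assertions of (i) in turn.

Put $d=z_\mu-z_\lambda$. By (5) and the monotonicity of $I-T$,
$$\langle Gz_\lambda,d\rangle\ge(\lambda/\mu)\langle Gz_\mu,d\rangle .$$
Hence
$$(1-\kappa)\|d\|^2\le\langle Gz_\mu-Gz_\lambda,d\rangle\le(1-\lambda/\mu)\langle Gz_\mu,d\rangle .$$
With (i), this proves (iii). It also shows that $\langle Gz_\mu,d\rangle\ge0$, and (ii) follows. □

## 3. Main results

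Throughout this section $0\le\kappa<1$, $\nu=\nu(\kappa)$ and $s=1/\nu$, so that $\cos\pi s=\kappa$. The symbols $K_\kappa,c_1,c_2,\dots$ denote positive constants that depend only on $\kappa$. All our upper bounds come from the following inequality.

**Theorem 1.** *Let $z_0,\dots,z_N,w_0,\dots,w_N\in H$ satisfy*
$$\|w_i-w_j\|\le\kappa\|z_i-z_j\|,\qquad\langle z_i-w_i,z_j-z_i\rangle\ge0\qquad(i<j).\tag{6}$$
*Then*
$$\Big(\sum_{k=1}^N\|z_k-z_{k-1}\|^\nu\Big)^{1/\nu}\le K_\kappa\|z_N-w_N\| .$$

*Proof.* If $\kappa=0$, all the $w_i$ equal one vector $w$, and (6) gives $\|z_k-z_{k-1}\|^2\le\|z_k-w\|^2-\|z_{k-1}-w\|^2$. Summing proves the claim. So assume $\kappa>0$, that is, $s<1/2$. We work in the span of the given vectors.

*Step 1: a time parametrization.* Condition (6) passes to subsequences. Among the subsequences that end at the index $N$, choose one that maximizes the sum of the $\nu$-th powers of the increments and, subject to this, has the fewest terms. It suffices to treat this subsequence, so we relabel it as the whole sequence. We may assume that the sum is positive. After translating all the vectors, we may also assume $z_N=0$.

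For $1\le k\le N$ put $d_k=z_k-z_{k-1}$ and $\ell_k=\|d_k\|^\nu>0$. Put $L=\sum_{k=1}^N\ell_k$ and $M=\|w_N\|$. We must show that $L^s\le K_\kappa M$.

Deleting intermediate terms cannot increase the sum, so
$$\|z_j-z_i\|\le\Big(\sum_{i<k\le j}\ell_k\Big)^s\qquad(i<j).\tag{7}$$
In particular $\|z_i\|\le L^s$. Set $z_{-1}=0$, $d_0=z_0$ and $\ell_0=L$. Then (7) also holds for $i=-1$.

Place adjacent intervals of lengths $\ell_0,\dots,\ell_N$ on the line, in this order, and let $t_0<\dots<t_N$ be their midpoints. Define
$$z(t)=z_i,\qquad w(t)=w_i-w_N\qquad(t_i\le t<t_{i+1},\ 0\le i<N),$$
and let both functions vanish outside $[t_0,t_N)$. The values outside correspond to the index $N$. Therefore $\|w(t)-w(t')\|\le\kappa\|z(t)-z(t')\|$ for all $t,t'$, and Lemma 1(i) gives
$$\|w\|_s\le\kappa\|z\|_s .\tag{8}$$
We shall estimate $R=\kappa Uz-w$ from above and from below.

*Step 2: the upper estimate.* Fix $h>0$ and consider
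$$\langle z(t)-w(t)-w_N,\ z(t)-z(t+h)\rangle .$$
For $t\ge t_0$ this is at most $0$, by (6). For $t<t_0$ it equals $\langle w_N,z(t+h)\rangle$. Now integrate in $t$. Since $\int(z(t)-z(t+h))\,dt=0$ and $t_N-t_0\le2L$, we get
$$\int_{\mathbb R}\langle z(t)-w(t),z(t)-z(t+h)\rangle\,dt\le ML^s\min\{h,2L\}.$$
Integrating against $h^{-1-2s}dh$ and using Lemma 1(ii), we obtain
$$(z-w,Uz)_s\le c_1ML^{1-s}.$$
By the choice of $s$ we have $(z,Uz)_s=\kappa\|z\|_s^2$. Hence, by (8),
$$\begin{aligned}\|R\|_s^2&=\kappa^2\|z\|_s^2+\|w\|_s^2-2\kappa(w,Uz)_s\\&\le2\kappa\big(\kappa\|z\|_s^2-(w,Uz)_s\big)\\&=2\kappa\,(z-w,Uz)_s\le2c_1ML^{1-s}.\end{aligned}\tag{9}$$

*Step 3: the lower estimate.* Each jump of $z$ gives $Uz$ a logarithmic singularity, which the step function $w$ cannot cancel. To quantify this, fix $1\le k\le N$ and let
$$t\in I_k:=(t_k,\ t_k+\ell_k/33).$$
Writing $z$ as the sum of its jumps, we find
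$$\sum_{j\ne k}\frac{d_j}{t-t_j}=\int_{-\infty}^{t_k-\ell_k/2}\frac{z_{k-1}-z(r)}{(t-r)^2}\,dr+\int_{t_k+\ell_k/2}^{\infty}\frac{z_k-z(r)}{(t-r)^2}\,dr .$$
The lengths $\ell_j$ with $j\ne k$ and $t_j$ between $t_k$ and $r$ add up to at most $2|r-t_k|$. By (7), each numerator therefore has norm at most $(2|r-t_k|)^s$. Also $|t-r|\ge|r-t_k|/2$ on both ranges of integration. So each integral has norm at most
$$\int_{\ell_k/2}^\infty\frac{4(2x)^s}{x^2}\,dx=\frac{8\ell_k^{s-1}}{1-s}\le16\,\ell_k^{s-1}.$$
The function $w$ is constant on $I_k$, and $\|d_k\|=\ell_k^s$. Lemma 1(iii) now gives
$$\Big\langle R'(t),\frac{d_k}{\|d_k\|}\Big\rangle\ge\frac{\kappa\sin\pi s}{\pi}\Big(\frac{\ell_k^s}{t-t_k}-32\,\ell_k^{s-1}\Big)\ge\frac{\kappa\sin\pi s}{\pi}\,\ell_k^{s-1}.$$
Thus $\|R(t')-R(t)\|\ge c_2\ell_k^{s-1}|t'-t|$ for $t,t'\in I_k$. The intervals $I_k$ are disjoint, so Lemma 1(i) yields
$$\|R\|_s^2\ge c_3\sum_{k=1}^N\ell_k^{2s-2}\iint_{I_k\times I_k}|t'-t|^{1-2s}dt\,dt'=c_4\sum_{k=1}^N\ell_k=c_4L .$$
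Comparison with (9) gives $L^s\le(2c_1/c_4)M$. □

**Theorem 2.** *Let $T:C\to C$ be nonexpansive, let $y\in F(T)$, and let $g:C\to C$ be a $\kappa$-contraction. Then the viscosity path satisfies*
$$V_\nu(z)\le\frac{2K_\kappa}{1-\kappa}\,\|y-g(y)\| .$$
*In particular it makes at most $c_5(\|y-g(y)\|/\varepsilon)^\nu$ jumps of size $\varepsilon$. As $\lambda\to\infty$, it converges to the unique $p\in F(T)$ with*
$$\langle p-g(p),p-y'\rangle\le0\quad\text{for all }y'\in F(T).\tag{10}$$

*Proof.* Let $\lambda_0<\dots<\lambda_N$. By Lemma 3(ii), the points $z_{\lambda_i}$ and $w_i=g(z_{\lambda_i})$ satisfy (6). Theorem 1 and Lemma 3(i) give the bound, and hence the path has a limit $p$.

By (5) and Lemma 3(i), $(I-T)z_\lambda\to0$. So $p\in F(T)$, and (10) follows by letting $\lambda\to\infty$ in Lemma 3(i). Uniqueness follows from the strong monotonicity of $I-g$. □

We next show that the exponent, and the order $\varepsilon^{-\nu}$ of the number of jumps, are both optimal.

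**Theorem 3.** (i) *For every $N\ge1$ there is an $N$-dimensional Euclidean space carrying a self-adjoint operator $T$ and an affine $\kappa$-contraction $g$ with the following properties. We have $\frac12I\le T\le I$, $F(T)=\{0\}$ and $\|g(0)\|\le1$. There are disjoint intervals $[\mu_i,2\mu_i]$, with $N\le\mu_0<\dots<\mu_N$, such that*
$$\|z_\lambda-z_\mu\|\ge c_6N^{-1/\nu}$$
*whenever $\lambda$ and $\mu$ lie in consecutive intervals.*

(ii) *On $\ell_2$ there are a self-adjoint operator $T$, with $\frac12I\le T\le I$ and $F(T)=\{0\}$, and an affine $\kappa$-contraction $g$ such that*
$$V_q\big((z_{\lambda_n})_n\big)=\infty\qquad(1\le q<\nu)$$
*for every positive nondecreasing sequence $\lambda_n\to\infty$ with $\lambda_{n+1}/\lambda_n\to1$.*

*Proof.* (i) Put $\gamma=1-2s\in[0,1)$ and $\theta=\pi\gamma/2$, so that $\sin\theta=\kappa$. Using the principal branch, let
$$m(\xi)=(1-e^{i\xi})^\gamma=\sum_{n\ge0}m_ne^{in\xi}.$$
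The coefficients are real, $m_0=1$, and $|\arg m|\le\theta$. For $x\in\mathbb R^N$ put $\hat x(\xi)=\sum_{k=1}^Nx_ke^{ik\xi}$. Define a real inner product on $\mathbb R^N$, and a linear operator $B$, by
$$\langle x,y\rangle=\frac1{2\pi}\int_{-\pi}^\pi|m|\,\hat x\,\overline{\hat y}\,d\xi,\qquad\langle Bx,y\rangle=\frac{\cos\theta}{2\pi}\int_{-\pi}^\pi m\,\hat x\,\overline{\hat y}\,d\xi .$$
For $|\varphi|\le\theta$ we have
$$|1-e^{i\varphi}\cos\theta|^2=1-2\cos\theta\cos\varphi+\cos^2\theta\le\sin^2\theta .$$
This, the Cauchy–Schwarz inequality and $\operatorname{Re}m\ge|m|\cos\theta$ give
$$\|I-B\|\le\kappa,\qquad\|B\|\le\cos\theta,\qquad\langle Bx,x\rangle\ge\cos^2\theta\,\|x\|^2 .\tag{11}$$

Let $e_1,\dots,e_N$ be the coordinate vectors. For $0\le n\le N$, let $X_n=\operatorname{span}\{e_1,\dots,e_n\}$, let $P_n$ be the orthogonal projection onto $X_n$ for the new inner product, and let $v_n=e_1+\dots+e_n$. Write $v=v_N$. Since $m$ has no negative frequencies, $\langle Be_k,e_j\rangle=0$ for $j<k$. Consequently
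$$B(v_n-v)\perp X_n .\tag{12}$$
Moreover,
$$\|v_n-v_{n-1}\|^2=\frac1{2\pi}\int_{-\pi}^\pi|m|\,d\xi\ge1,\qquad\|v\|^2\le\frac1\pi\int_0^\pi\xi^\gamma\min\Big\{N,\frac\pi\xi\Big\}^2d\xi\le c_7^2N^{2s}.\tag{13}$$
Put $g(x)=x-B(x-v)$. By (11)–(13), $g$ is a $\kappa$-contraction, $v_n=P_ng(v_n)$, and $\|g(0)\|\le c_7N^s$.

For $0<\varepsilon\le1/3$ let
$$A=\sum_{j=1}^N\varepsilon^j(I-P_{N-j}),\qquad T=I-A,\qquad\mu_i=\varepsilon^{-i-1/2}.$$
Then $\varepsilon^NI\le A\le\frac12I$, the operator $A$ commutes with each $P_n$, and the intervals $[\mu_i,2\mu_i]$ are disjoint.

Let $\lambda\in[\mu_i,2\mu_i]$. On $X_{N-i}$ the terms with $j\le i$ vanish, so $0\le\lambda A\le2N\varepsilon^{1/2}I$ there. On $X_{N-i}^\perp$, which is trivial if $i=0$, we have $\lambda A\ge\varepsilon^{-1/2}I$. Hence $(I+\lambda A)^{-1}\to P_{N-i}$ as $\varepsilon\to0$, uniformly in such $\lambda$. By (5), $z_\lambda=(I+\lambda A)^{-1}g(z_\lambda)$, and therefore
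$$(1-\kappa)\|z_\lambda-v_{N-i}\|\le\big\|\big((I+\lambda A)^{-1}-P_{N-i}\big)g(v_{N-i})\big\| .$$

Choose $\varepsilon$ so small that $\mu_0\ge N$ and $\|z_\lambda-v_{N-i}\|\le1/4$ for all $i$ and all $\lambda\in[\mu_i,2\mu_i]$. By (13), values of the path on consecutive intervals are then at distance at least $1/2$. Finally, replace $v$ by $v/(c_7N^s)$ in the definition of $g$. This divides $g(0)$ and the whole path by $c_7N^s$, and proves (i).

(ii) Take the orthogonal sum of the examples in (i) with $N=2^k$, $k\ge1$, multiplying the constant term of the $k$-th contraction by $1/k$. Since $\sum k^{-2}<\infty$, this defines an affine $\kappa$-contraction on a space isometric to $\ell_2$. The $k$-th component of the path is $1/k$ times the path from (i).

For large $k$, the sequence $(\lambda_n)$ meets every interval $[\mu,2\mu]$ with $\mu\ge2^k$. Hence
$$V_q\big((z_{\lambda_n})_n\big)^q\ge2^k\big(c_62^{-k/\nu}/k\big)^q .$$
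If $q<\nu$, the right side tends to infinity with $k$. □

We now return to the scheme (3). Under (D3), the mappings $T_n$ converge uniformly on bounded sets to a nonexpansive mapping $T:C\to C$.

**Theorem 4.** *Let $0\le\alpha<1$, $\tau\ge0$ and $\kappa=\dfrac{\alpha+\tau}{1+\tau}$.*

(i) *Let $f:C\to C$ be an $\alpha$-contraction and let $S,T_n:C\to C$ be nonexpansive. Assume* (D1)–(D3) *and $F(T)\ne\emptyset$. Then the sequence generated by* (3) *has finite $\nu(\kappa)$-variation. Its limit is the unique $p\in F(T)$ such that*
$$\langle(I-f)p+\tau(I-S)p,\ p-y\rangle\le0\quad\text{for all }y\in F(T).$$

(ii) *On $C=\ell_2$ there are an affine $\alpha$-contraction $f$ and linear nonexpansive mappings $S$ and $T_n=T$ with the following property. For every $x_1$ and all parameters satisfying* (D1) *and* (D2), *the sequence generated by* (3) *has infinite $q$-variation for every $1\le q<\nu(\kappa)$. If $\tau=0$, this remains true for every nonexpansive $S$.*

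*Proof.* We may assume $\delta\le1$. Finitely many terms do not affect the finiteness of $V_q$, so we consider only those $n$ for which $t_n:=(1+\tau)\beta_n\le1/2$.

The mapping $g=(f+\tau S)/(1+\tau)$ is a $\kappa$-contraction of $C$. Let $(z_\lambda)$ be the viscosity path of $(T,g)$, and put
$$\lambda_n=\frac{1-t_n}{t_n},\qquad\zeta_n=z_{\lambda_n},\qquad e_n=x_n-\zeta_n .$$
We claim that, under the hypotheses of (i),
$$e_n\to0\qquad\text{and}\qquad V_q(e)<\infty\ \text{ for every }q>1.\tag{14}$$

First we bound $e_n$. By Lemma 3, $(\zeta_n)$ is bounded. Since $0\le1-\lambda_n/\lambda_{n+1}\le2(\beta_n-\beta_{n+1})/\beta_n$, the same lemma gives
$$\|\zeta_{n+1}-\zeta_n\|=O\Big(\frac{\beta_n-\beta_{n+1}}{\beta_n}\Big)=O(\beta_n^{1+\delta}).\tag{15}$$
Write (3) as $x_{n+1}=W_nx_n$, where
$$W_n=\beta_nf+(1-\beta_n)\alpha_nS+(1-\beta_n)(1-\alpha_n)T_n .$$
This mapping is $(1-c\beta_n)$-Lipschitz, with $c=1-\alpha$. By the definition of the path,
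$$\zeta_n=\beta_nf(\zeta_n)+\tau\beta_nS\zeta_n+(1-t_n)T\zeta_n .$$
By (D2), $(1-\beta_n)\alpha_n-\tau\beta_n=O(\beta_n^{1+\delta})$. By (D3), $\|T_n\zeta_n-T\zeta_n\|=O(\beta_n^{1+\delta})$. It follows that $\|W_n\zeta_n-\zeta_n\|=O(\beta_n^{1+\delta})$. Together with (15), this gives
$$\|e_{n+1}\|\le(1-c\beta_n)\|e_n\|+O(\beta_n^{1+\delta}).$$
By Lemma 2,
$$\|e_n\|=O(\beta_n^\delta).\tag{16}$$
In particular $(x_n)$ is bounded.

Next we bound the steps $u_n=\|x_{n+1}-x_n\|$. Put
$$\omega_n=\|W_{n+1}x_{n+1}-W_nx_{n+1}\|,\qquad\Omega_n=\sum_{k\ge n}\omega_k .$$
The coefficients of $W_n$ are Lipschitz functions of $(\alpha_n,\beta_n)$, so (D1)–(D3) give $\Omega_n=O(\beta_n)$. Also $u_{n+1}\le(1-c\beta_n)u_n+\omega_n$. Hence $a_n=u_n+\Omega_n$ satisfies
$$a_{n+1}\le a_n-c\beta_nu_n=(1-c\beta_n)a_n+c\beta_n\Omega_n .$$
Lemma 2 with $\rho=1$ gives $a_n=O(\beta_n)$. Summing the inequality $a_{k+1}\le a_k-c\beta_ku_k$ then yields
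$$\sum_{k\ge n}\beta_ku_k=O(\beta_n).\tag{17}$$

Consider the nonempty blocks $D_j=\{n:2^{-j-1}<\beta_n\le2^{-j}\}$. By (15) and (17), the sums $\sum_{n\in D_j}\|e_{n+1}-e_n\|$ are bounded uniformly in $j$. By (4) and (16), the $q$-variation of $e$ on $D_j$, together with the next index, is $O(2^{-j\delta(1-1/q)})$. These bounds are summable in $j$, which proves (14).

Part (i) follows from (14) and Theorem 2, because $(\lambda_n)$ is nondecreasing and tends to infinity.

For (ii), take $T$ and $g(x)=Dx+g(0)$ from Theorem 3(ii), so that $\|D\|\le\kappa$. If $\kappa>0$, put
$$f(x)=\frac\alpha\kappa Dx+(1+\tau)g(0),\qquad S=\frac1\kappa D .$$
If $\kappa=0$, put $f=g$ and $S=0$. In both cases $g=(f+\tau S)/(1+\tau)$, and for $\tau=0$ this holds whatever $S$ is. Since $\lambda_{n+1}/\lambda_n\to1$, we have $V_q(\zeta)=\infty$ for $q<\nu$. By (14), $V_q(x)=\infty$ for $1<q<\nu$, and hence also for $q=1$. □

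**Example 1.** Let $f\equiv u$ and $T_n=T$, with $F(T)\ne\emptyset$. Let $\beta_n=n^{-b}$ and $\alpha_n=n^{-a}$, where $0<b<1$ and $a\ge b$. *The least exponent for which all such sequences* (3) *in Hilbert spaces have finite variation is $2$ if $a>b$, and $3$ if $a=b$.*

*Proof.* Conditions (D1)–(D3) hold with $\tau=0$ and $\tau=1$, respectively. Apply Theorem 4, noting that $\nu(0)=2$ and $\nu(1/2)=3$. □

The next two examples show that $\delta>0$ is needed in each of (D1)–(D3).

**Example 2.** Let $C=\mathbb R$, $T_nx=-x$, $f(x)=-\alpha x$, $\alpha_n=0$, $\beta_n=1/(n+1)$ and $x_1=1$. Then (D2) and (D3) hold, and (D1) holds with $\delta=0$. *For $\alpha$ close to $1$, the iterates have infinite $\nu(\alpha)$-variation.*

*Proof.* We have $x_{n+1}=-(1-(1-\alpha)\beta_n)x_n$. So the signs alternate and $|x_n|\asymp n^{-(1-\alpha)}$. Hence $V_q(x)=\infty$ for $q\le1/(1-\alpha)$. On the other hand, $\nu(\alpha)\sim\pi/\sqrt{2(1-\alpha)}$ as $\alpha\to1$. □

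**Example 3.** Let $C=[0,1]$, $\beta_n=n^{-1/2}$ and $\sigma_n=\max\{\sin(\log n),0\}$. Consider the following two sets of data.

(a) Let $f\equiv0$, $S\equiv1$ and $T_n=I$. Let $\alpha_n=\beta_n\sigma_n/\log\log n$ for $n\ge16$, and $\alpha_n=0$ otherwise.

(b) Let $f\equiv1$, $\alpha_n=0$ and $T_nx=\max\{x-\phi(x)-2\beta_n\sigma_n,\,0\}$, where $\phi(x)=\exp(-e^{1/x})$ and $\phi(0)=0$.

*Both satisfy all the hypotheses of* [4, Theorem 3]. *They also satisfy* (D1)–(D3), *except that $\delta=0$ in* (D2) *for* (a) *and in* (D3) *for* (b). *In both cases $V_q(x)=\infty$ for every $q<\infty$.*

*Proof.* In (b) we have $0\le\phi'\le1$. So $T_n$ and $T=I-\phi$ are nonexpansive self-mappings of $C$ whose only fixed point is $0$. In both cases (C1) holds, and
$$|\alpha_{n+1}-\alpha_n|+\sup_C|T_{n+1}-T_n|=O(n^{-3/2}).$$
This gives the assertions about the hypotheses.

Define $W_n$ as in the proof of Theorem 4, and let $p_n$ be its fixed point. Then
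$$|p_{n+1}-p_n|\le\beta_n^{-1}\sup_C|W_{n+1}-W_n|=O(\beta_n^2).$$
Thus $|x_{n+1}-p_{n+1}|\le(1-\beta_n)|x_n-p_n|+O(\beta_n^2)$, and Lemma 2 gives $|x_n-p_n|=O(\beta_n)$.

Let $n$ be large. In (a),
$$p_n=\frac{(1-\beta_n)\alpha_n}{\beta_n+(1-\beta_n)\alpha_n}.$$
This is $0$ if $\sigma_n=0$, and at least $1/(4\log\log n)$ if $\sigma_n\ge1/2$.

In (b), $p_n=\beta_n$ if $\sigma_n\ge1/2$. If $\sigma_n=0$, then $(1-\beta_n)\phi(p_n)=\beta_n(1-p_n)$. So either $p_n\ge1/2$ or $\phi(p_n)\ge\beta_n/2\ge1/n$, and in both cases $p_n\ge1/\log\log n$.

Therefore, for some $c>0$ and every large $k$, the sequence $(x_n)$ makes a jump of size $c/\log k$ within the range $2\pi k\le\log n<2\pi(k+1)$. The series $\sum_k(\log k)^{-q}$ diverges for every $q$. □

## 4. Applications to monotone operators

In a Hilbert space, the $m$-accretive operators are the maximal monotone ones. Let $A$ be such an operator, with $A^{-1}(0)\ne\emptyset$. For $r>0$, the resolvent $J_r=(I+rA)^{-1}$ is nonexpansive and has fixed point set $A^{-1}(0)$. It satisfies (see [4, Section 4])
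$$\|J_rx-J_{r'}x\|\le\frac{|r-r'|}{r}\,\|x-J_rx\|.\tag{18}$$
The next result concerns the scheme of [4, Theorem 6].

**Theorem 5.** *Let $f:H\to H$ be an $\alpha$-contraction, and assume* (D1) *and* (D2) *with $\tau=0$. Let $r>0$, $\inf r_n>0$ and $\sum_{k\ge n}|r_{k+1}-r_k|=O(\beta_n^{1+\delta})$. Then the sequence*
$$\begin{cases}x_1\in H,\\ y_n=\alpha_nJ_rx_n+(1-\alpha_n)J_{r_n}x_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n\end{cases}$$
*converges to a zero of $A$ and has finite $\nu(\alpha)$-variation. No smaller exponent is valid in general, even for $r_n=r=1$ and a bounded positive self-adjoint operator $A$ on $\ell_2$.*

*Proof.* For $y\in A^{-1}(0)$ we have $\|x-J_{r_n}x\|\le2\|x-y\|$. So (18) gives (D3) for $T_n=J_{r_n}$, with limit $T=J_{\lim r_n}$. Apply Theorem 4(i) with $S=J_r$.

For the last assertion, take $T$ from Theorem 3(ii) with $\kappa=\alpha$, and put $A=T^{-1}-I$. Then $J_1=T$, and Theorem 4(ii) applies with $S=T$. □

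Finally, Theorem 1 gives a sharp estimate of the kind studied in [13]. It does not cover the indefinite problems treated there, but it allows nonlinear operators and convex constraints.

**Theorem 6.** *Let $G:H\to H$ be $\eta$-strongly monotone and $\Lambda$-Lipschitz, where $0<\eta\le\Lambda$, and let $u$ be its zero. Let $C_0\subset C_1\subset\cdots$ be nonempty closed convex sets, and let $u_n\in C_n$ satisfy*
$$\langle Gu_n,y-u_n\rangle\ge0\quad\text{for all }y\in C_n .$$
*Put $\nu=\pi/\arcsin(\eta/\Lambda)$. Then, with $K$ depending only on $\eta/\Lambda$,*
$$V_\nu\big((u_n)_n\big)\le K\|u-u_0\|,\qquad\sum_{n=1}^N\|u_n-u_{n-1}\|^2\le K^2N^{1-2/\nu}\|u-u_0\|^2 .$$
*For every value of $\eta/\Lambda$, neither $\nu$ in the first estimate nor $1-2/\nu$ in the second can be lowered, even for affine $G$ and subspaces $C_n$.*

*Proof.* The mapping $g=I-(\eta/\Lambda^2)G$ is a $\kappa$-contraction with $\kappa=\sqrt{1-\eta^2/\Lambda^2}$, and $\nu(\kappa)=\nu$. Take indices $0=n_0<\dots<n_N$. The points $z_i=u_{n_{N-i}}$ and $w_i=g(z_i)$ satisfy (6), and
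$$\|z_N-w_N\|=\frac{\eta}{\Lambda^2}\|Gu_0-Gu\|\le\|u_0-u\| .$$
Theorem 1 gives the first estimate, and Hölder's inequality gives the second.

For optimality, use the construction in the proof of Theorem 3(i), before the final rescaling, with $Gx=B(x-v)$ and $C_n=X_{\min\{n,N\}}$. By (11), $G$ is $\cos^2\theta$-strongly monotone and $\cos\theta$-Lipschitz. The ratio of these constants is $\cos\theta=\sqrt{1-\kappa^2}$, as prescribed. By (12), $u_n=v_n$ for $n\le N$, and $u=v$. By (13), the first $N$ increments have norm at least $1$, while $\|u-u_0\|\le c_7N^{1/\nu}$. Letting $N\to\infty$ excludes smaller exponents in both estimates. □
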